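# The Limits of Representation Learning in Analytical Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical learning theory bounds the generalization gap by a discrepancy times a Hardy–Krause variation, both computed in a representation that may be tailored to the problem instance. This paper determines, up to logarithmic factors, how much that freedom is worth for losses of Hölder smoothness $s\ge1$ in $k>s$ variables. Continuous invertible representations give no polynomial gain: one fixed loss has infinite variation in all of them, and no dataset of size $m$ certifies a gap smaller than $m^{-s/k}$ for it. A $d$-dimensional representation shared by $K\ge k$ labels does give a gain. For $s\le d<K$, the optimal rate is $m^{-\rho}$ with $\rho=\frac sk+(1-\frac sk)\frac{d-s}{K-s}$. The lower bound assumes no regularity of the shared representation, and an explicit construction matches it. For i.i.d. data and a representation fixed before sampling, both exponents are halved.

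## 1 Introduction

Generalization bounds based on the Koksma–Hlawka inequality separate the quality of a dataset from that of a learned model (Kawaguchi et al., 2018; Mishra and Rusch, 2021). In the *analytical learning theory* of Kawaguchi et al. (2018), the loss is written as $f\circ\mathcal T$, where $\mathcal T$ is a representation with values in $[0,1]^d$. The generalization gap is then at most the Hardy–Krause variation of the *head* $f$ times the star-discrepancy of the represented data. The second factor is well understood. It is $O(\sqrt{d/m})$ for $m$ i.i.d. points (Heinrich et al., 2001) and $O((\log m)^{d-1/2}/m)$ for well-chosen points (Aistleitner et al., 2018), and the latter bound is nearly sharp for the worst measure (Ullrich, 2026).

The room for improvement is thus in the first factor. In $k$ raw coordinates, it takes $k$ derivatives to guarantee finite variation. The distinctive feature of analytical learning theory is that one may take an infimum over representations. Kawaguchi et al. suggest using a learned hidden layer (their Example 1), trading dimension against variation (their Section 3.2), and passing to the latent coordinates of a generative model (their Section 5.1). They leave open how small the variation can be made in these ways. The negative results that we know of concern particular changes of variables (Basu and Owen, 2016), whereas this question concerns all representations at once, including those designed for the given loss.

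This paper answers the question for Hölder losses. For a hidden representation of dimension $d$ that serves $K$ labels, we find the exact exponent in the trade-off between dimension, variation and accuracy. The resulting generalization exponent is piecewise linear in $d$. It reaches the quasi-Monte Carlo value $1$ only at $d=K$, where the representation can simply list the $K$ losses. For invertible representations, we show that the raw coordinates are already optimal up to logarithms. The obstruction there lies in the topology of the level sets of the loss.

Each lower bound holds for a single loss at every small accuracy and every large sample size, so it applies to instance-dependent bounds. Section 3 presents the results on variation, and Section 4 derives the generalization rates.

## 2 Preliminaries

Let $\mu$ be a probability measure on a space $\mathcal Z$, let $S_m$ be a dataset of $m$ points, and let $L\hat y:\mathcal Z\to\mathbb R$ be the loss of a model $\hat y$. The *generalization gap* is $\mathbb E_\mu[L\hat y]-\hat{\mathbb E}_{S_m}[L\hat y]$. Inputs lie in $X=[0,1]^k$. With $K$ labels, we collect the losses into the *loss profile*
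$$g:X\to\mathbb R^K,\qquad g_y(x)=\ell(\hat y(x),y).$$
We write $|\cdot|$ for the maximum norm and $B(z,r)$ for its closed balls.

### 2.1 Discrepancy and variation

The star-discrepancy of a multiset $T_m$ of $m$ points with respect to a probability measure $\nu$ on $[0,1]^d$ is
$$D^*[\nu,T_m]=\sup_{t\in[0,1]^d}\Big|\nu([\mathbf 0,t])-\tfrac1m\#(T_m\cap[\mathbf 0,t])\Big|.$$

A *grid* is a finite product set $G=G_1\times\dots\times G_d\subset[0,1]^d$ with $0,1\in G_i$. On a grid, each $f:[0,1]^d\to\mathbb R$ has a unique expansion
$$f(t)=\sum_{p\in G}c_p\,\mathbb 1\{t\le p\},\qquad t\in G. \tag{1}$$
Here $c_{\mathbf 1}=f(\mathbf 1)$. The other coefficients are, up to sign, the mixed differences of $f$ on the faces containing $\mathbf 1$. The *Hardy–Krause variation* is
$$V[f]=\sup_G\sum_{p\ne\mathbf 1}|c_p|.$$
For $F=(f_1,\dots,f_K)$, put $V[F]=\sum_yV[f_y]$ and $\|F\|=V[F]+\sum_y|f_y(\mathbf 1)|$.

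The following facts are immediate from (1). The variation is a seminorm, and freezing a coordinate does not increase it. The norm $\|\cdot\|$ is submultiplicative on products of functions of disjoint sets of variables. Finally, $|f(t)-f(\mathbf 1)|\le V[f]$, and hence
$$\|F\|\le 2K+2V[F]\quad\text{if } |F(t)|\le2\text{ for some }t. \tag{2}$$

Theorem 1 of Kawaguchi et al. (2018), which builds on Aistleitner and Dick (2015), bounds the gap by $V[f]D^*[\mathcal T_*\mu,\mathcal T(S_m)]$ whenever $\mathcal T$ is measurable, $V[f]<\infty$ and $L\hat y=f\circ\mathcal T$. We also allow approximate factorizations. The absolute value of the gap is at most the *certificate*
$$\mathcal C(\mathcal T,f,S_m)=V[f]\,D^*[\mathcal T_*\mu,\mathcal T(S_m)]+2\sup_{\mathcal Z}|L\hat y-f\circ\mathcal T|. \tag{3}$$
A lower bound on (3) applies in particular to exact factorizations.

### 2.2 Smoothness and conventions

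Throughout, $s\ge1$. Write $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$. The $C^s$ norm is the maximum of the sup norms of the derivatives of order at most $r$ and the $\alpha$-Hölder constants of those of order $r$. Let $\mathcal G^s_K$ be the set of maps $g:X\to[0,1]^K$ with $C^s$ norm at most one. The case $s=1$ gives Lipschitz losses.

Positive constants $c,C$ depend only on $s,k,d,K$ and may change between occurrences. We write $\Lambda=\log(1/\varepsilon)$. Statements involving $\varepsilon>0$ or $m$ are asserted for all sufficiently small $\varepsilon$ and all sufficiently large $m$. Proofs are deferred to Appendix A.

## 3 The least variation over representations

If the representation is allowed to be the loss itself, then $V[f]=1$, and the whole problem moves into the discrepancy (Kawaguchi et al., 2018, Example 2). We study the two kinds of representation through which the theory is applied to deep learning: hidden features and latent coordinates.

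### 3.1 Representations shared by the labels

Hidden features are computed from the input alone. The representation is then $\mathcal T(x,y)=(\phi(x),y/K)$, and a head amounts to $K$ functions of $\phi(x)$. Accordingly, define
$$W_d(g,\varepsilon)=\inf\Big\{V[F]:\ \phi:X\to[0,1]^d\text{ measurable},\ F:[0,1]^d\to\mathbb R^K,\ \sup_X|g-F\circ\phi|\le\varepsilon\Big\}.$$
If $d\ge K$, the choice $\phi=g$ gives $W_d(g,0)\le K$. If $\min\{s,d\}\ge k$, the choice $\phi(x)=x$ gives $W_d(g,0)\le C$. Theorem 1 treats the remaining cases with $k\le K$.

**Theorem 1.** *Let $1\le d<K$, $k\le K$ and $\sigma=\min\{s,d\}<k$. Put*
$$\theta=\frac{(k-\sigma)(K-d)}{\sigma(K-k)+d(k-\sigma)}. \tag{4}$$

*(i) There is a $g\in\mathcal G^s_K$ such that $W_d(g,\varepsilon)\ge\varepsilon^{-\theta}\Lambda^{-C}$. In particular, $W_d(g,0)=\infty$. The bound persists if $|g-F\circ\phi|\le\varepsilon$ is required only on a set of Lebesgue measure $1/2$.*

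*(ii) Every $g\in\mathcal G^s_K$ satisfies $W_d(g,\varepsilon)\le\varepsilon^{-\theta}\Lambda^{C}$.*

**Remark 1.** The proof of (i) uses no property of $\phi$. It shows that the range of a head of small variation cannot come close to the surface $g(X)$. The bound therefore covers encoders of any size and depth, trained in any way. By Markov's inequality, it also covers approximation in mean.

**Remark 2.** There are two obvious strategies. Encoding the input costs about $\varepsilon^{1-k/\sigma}$, and encoding the $K$ losses by a space-filling map costs about $\varepsilon^{1-K/d}$. When $s<d$ and $k<K$, Theorem 1 (ii) improves on both by a power of $\varepsilon$. Its representation stores a coarse version of the input in the leading binary digits and the residual losses in the remaining digits.

Kawaguchi et al. (2018) regard a representation as completely disentangled when all cross terms of the variation vanish, that is, when the head is a sum of univariate functions. For Lipschitz losses, such representations attain the optimal exponent.

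**Proposition 1.** *In the setting of Theorem 1, let $s=1$. For every $g\in\mathcal G^1_K$, accuracy $\varepsilon$ is attained with a head of the form $F(t)=\sum_{i=1}^du_i(t_i)$ and $V[F]\le C\varepsilon^{-\theta}$.*

### 3.2 Invertible representations

Latent coordinates retain all information about the input. We model them by continuous injections that preserve dimension. In this setting a single real-valued loss suffices for a lower bound. For $g:X\to\mathbb R$, define
$$W_{\rm inv}(g,\varepsilon)=\inf\Big\{V[f]:\ \mathcal T:X\to[0,1]^k\text{ continuous and injective},\ \sup_X|g-f\circ\mathcal T|\le\varepsilon\Big\}.$$
The map $\mathcal T$ need not be surjective, differentiable or measure preserving, and $f$ need not be continuous.

**Theorem 2.** *Let $1\le s<k$.*

*(i) There is a $g\in\mathcal G^s_1$ such that $W_{\rm inv}(g,\varepsilon)\ge\varepsilon^{1-k/s}\Lambda^{-C}$. In particular, $V[g\circ h]=\infty$ for every homeomorphism $h$ of $[0,1]^k$.*

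*(ii) Every $g\in\mathcal G^s_1$ satisfies $W_{\rm inv}(g,\varepsilon)\le\varepsilon^{1-k/s}\Lambda^{C}$, already with $\mathcal T(x)=x$.*

**Remark 3.** For $s\ge k$, the variation is finite in raw coordinates. Thus, changes of variables do not lower the Hölder exponent needed for finite variation at all. The restriction on dimension is necessary, since the injection $x\mapsto(x,g(x))$ into $[0,1]^{k+1}$ admits a head of variation one.

## 4 Application to generalization bounds

We consider two settings, each with $\mu$ uniform on $\mathcal Z$. In the *shared* setting, $\mathcal Z=X\times\{1,\dots,K\}$, the assumptions of Theorem 1 hold, and $\mathcal T(x,y)=(\phi(x),y/K)$. We put
$$\rho=\frac1{1+\theta}=\frac\sigma k+\Big(1-\frac\sigma k\Big)\frac{d-\sigma}{K-\sigma}. \tag{5}$$
In the *invertible* setting, $\mathcal Z=X$, $1\le s<k$, $\mathcal T:X\to[0,1]^k$ is a continuous injection, and we put $\rho=s/k$. A pair $(\mathcal T,f)$ is *admissible* if $\mathcal T$ has the stated form and $V[f]<\infty$. The *hard loss* is the one given by Theorem 1 (i) or Theorem 2 (i), respectively.

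**Theorem 3.** *The following statements hold in both settings.*

*(i) For the hard loss, every dataset $S_m$ and every admissible pair satisfy*
$$\mathcal C(\mathcal T,f,S_m)\ge m^{-\rho}(\log m)^{-C}.$$
*For every loss in the class, some dataset and some admissible pair give $\mathcal C\le m^{-\rho}(\log m)^C$.*

*(ii) Let $S_m$ be drawn i.i.d. from $\mu$. For the hard loss, every admissible pair fixed before sampling satisfies*
$$\mathbb E\,\mathcal C(\mathcal T,f,S_m)\ge m^{-\rho/2}(\log m)^{-C}.$$
*For every loss in the class, some such pair gives $\mathbb E\,\mathcal C\le m^{-\rho/2}(\log m)^C$. In the shared setting, with probability at least $1/2$, the hard loss has $\mathcal C\ge m^{-\rho/2}(\log m)^{-C}$ for all admissible pairs simultaneously.*

**Remark 4.** In (ii), the true gap of the fixed loss is $O(m^{-1/2})$ in expectation. Since $\rho<1$, the certificate is loose by a power of $m$. In (i), the representation and the dataset may be designed jointly, with full knowledge of the loss. Even then, invertible representations only recover the classical worst-case quadrature rate $m^{-s/k}$ (Bakhvalov, 1959).

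**Example 1.** For Lipschitz losses and every $1\le d<K$,
$$\rho=\frac1k+\Big(1-\frac1k\Big)\frac{d-1}{K-1}.$$
Each additional feature adds the same amount to the exponent. With $k=10$ and $K=1000$, the exponent is $0.1$ for one feature and about $0.19$ for $100$ features. It first reaches $1/2$ at $445$ features.

**Example 2.** Consider a softmax classifier with $K+1$ classes and logits $(-g,0)$. Its cross-entropy losses satisfy $\ell_y-\ell_{K+1}=g_y$. By subtracting heads, the lower bound of Theorem 1 (i) transfers to this classifier. Moreover, if any model has a loss profile within $\varepsilon$ of $g$, every exact factorization of that profile has variation at least $W_d(g,\varepsilon)$. The obstruction therefore also applies to finite networks and analytic models that approximate $g$.

## 5 Discussion

Table 1 collects the results. Passing from a raw input to a representation replaces the original smoothness requirement by a requirement on the head. For invertible representations, the two have the same polynomial cost. For shared representations with $d\ge s$, the exponent moves from $s/k$ toward $1$ by exactly the fraction $(d-s)/(K-s)$.

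*Table 1: Optimal worst-case orders, up to logarithmic factors.*

| Representation | Variation at accuracy $\varepsilon$ | Best dataset | I.i.d. dataset, fixed representation |
|---|---|---|---|
| Raw input, or best invertible | $\varepsilon^{1-k/s}$ | $m^{-s/k}$ | $m^{-s/(2k)}$ |
| Best shared, $d<K$ | $\varepsilon^{-\theta}$, see (4) | $m^{-\rho}$, see (5) | $m^{-\rho/2}$ |

The closest earlier work is that of Basu and Owen (2016). They give sufficient conditions for a transformed function to have finite Hardy–Krause variation, show that certain standard transformations fail, and construct a Lipschitz function of infinite variation in raw coordinates. Theorem 2 excludes every homeomorphism, at every smoothness below $k$, with the sharp exponent. It is an analogue for this variation of the theorem of Olevskii (1981) that some continuous function on the circle has no reparametrization with an absolutely convergent Fourier series. Bansal and Jiang (2025) improve the Koksma–Hlawka bound in another direction, by using randomized point sets and a smaller notion of variation. Our lower bounds do not address that notion. Jacot (2023) studies a trade-off between dimension and regularity for a different cost, the parameter norm of a deep network.

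The lower bounds descend from the entropy method of Vitushkin (1954) and Kolmogorov and Tikhomirov (1959). That method counts both the inner and the outer functions of a superposition. Here the inner functions cannot be counted, and a single head can serve many losses. For Theorem 1, we instead follow the mass of the range of the head across scales, in the spirit of local entropy averages (Hochman and Shmerkin, 2012). For Theorem 2, we store information in the tree of level sets (Kronrod, 1950) and use its stability under uniform perturbation (cf. Morozov et al., 2013).

Near-linear entropy bounds for multivariate distribution functions appear in Blei et al. (2007). Our Lemma 2 derives a uniform version from low-discrepancy point sets; Ullrich (2026) uses such a count in the opposite direction. The upper bound combines the sparse approximation of Smolyak (1963) with digit interleaving and a coarse-plus-residual decomposition, an idea also used for networks by Yarotsky (2018).

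The results have some limitations. We do not determine the powers of the logarithms, and the constants depend on the dimensions. Discontinuous losses are not treated. The optimal shared representation that we construct is discontinuous, and we do not know whether continuous encoders attain the same exponent in the uniform norm.

## Appendix A. Proofs

We use Brouwer's invariance of domain and the following three results.

**Fact 1** (Aistleitner and Dick, 2014, Theorem 1). For every Borel probability measure $\nu$ on $[0,1]^d$ and every $n\ge1$, there are $n$ points with star-discrepancy at most $63\sqrt d\,(2+\log_2n)^{(3d+1)/2}/n$ with respect to $\nu$.

**Fact 2** (Aistleitner and Dick, 2014, Lemma 5). Given $\beta_i\in[0,1]$ for $i\in\{1,\dots,N\}^d$, there are $b_i\in\{0,1\}$, with $b_i=0$ whenever $\beta_i=0$, such that $|\sum_{i\le J}(b_i-\beta_i)|\le10\sqrt d\,(2+\log_2N)^{(3d+1)/2}$ for all $J\in\{1,\dots,N\}^d$.

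**Fact 3** (Heinrich et al., 2001, Theorem 2, after integrating the tail). If $T_m$ is drawn i.i.d. from a probability measure $\nu$ on $[0,1]^d$, then $\mathbb E D^*[\nu,T_m]\le C\sqrt{d/m}$.

### A.1 Heads up to reparametrization

Let $\mathcal H$ be the set of 1-Lipschitz maps $H:[0,1]^d\to\mathbb R^K$ of the form $H_y(t)=\lambda_y([t,\mathbf 1])$, where each $\lambda_y$ is a signed Borel measure on $[0,1]^d$ of total variation at most one. For a grid $G$, let $F_G$ be the piecewise multilinear interpolant of $F$ on $G$.

**Lemma 1.** *If $M>d\|F\|$ and $G$ is a grid, then $F_G=MH\circ\tau$ for some $H\in\mathcal H$ and some homeomorphism $\tau$ of $[0,1]^d$.*

*Proof.* For $u\in G_i\setminus\{1\}$, let $u^+$ be its successor in $G_i$. Let $\chi_{i,u}$ equal $1$ on $[0,u]$, equal $0$ on $[u^+,1]$, and be affine in between. Put $\chi_{i,1}\equiv1$. With the coefficients $c_p\in\mathbb R^K$ from (1),
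$$F_G(t)=\sum_{p\in G}c_p\prod_{i=1}^d\chi_{i,p_i}(t_i).$$
Let $w_{i,u}=\sum_{p:\,p_i=u}|c_p|$. Then $\sum_uw_{i,u}\le\|F\|<M/d$. Hence there is an increasing homeomorphism $\tau_i$ of $[0,1]$, affine on each $[u,u^+]$, with
$$\tau_i(u^+)-\tau_i(u)>d\,w_{i,u}/M.$$
Let $\tau$ apply $\tau_i$ to the $i$-th coordinate, and put $H=M^{-1}F_G\circ\tau^{-1}$.

On the slab $\tau_i(u)<t_i<\tau_i(u^+)$, only the terms with $p_i=u$ depend on $t_i$. Thus $|\partial_iH|\le1/d$ there, and $H$ is 1-Lipschitz. Each $\chi_{i,u}\circ\tau_i^{-1}$ has the form $t\mapsto\pi([t,1])$, where $\pi$ is the uniform distribution on an interval or the point mass at $1$. Taking products gives measures $\lambda_y$ of total variation at most $\|F\|/M\le1$. ∎

**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. For every $N\ge2$, there is a set $\mathcal N(N)\subset\mathcal H$ of at most $e^N$ maps such that every $H\in\mathcal H$ is within uniform distance*
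$$\eta(N)=C_0(\log N)^{(3d+3)/2}/N$$
*of a member of $\mathcal N(N)$.*

*Proof.* Fix $n\ge2$ and $H\in\mathcal H$. Each of the $2K$ measures $\lambda_y^\pm$ equals $w\pi$ for some $w\in[0,1]$ and some probability measure $\pi$. Apply Fact 1 after the reflection $t\mapsto\mathbf 1-t$. This gives $n$ points whose empirical measure agrees with $\pi$ on all boxes $[t,\mathbf 1]$ up to $C(\log n)^{(3d+1)/2}/n$.

Round $w$ to a multiple of $1/n$, and round the points down to the grid $\{0,1/n,\dots,1\}^d$. Rounding down does not affect membership in $[t,\mathbf 1]$ when $t$ is a grid point. The rounded weights and points form a record with at most $(n+1)^{2K(dn+1)}$ possible values. Two maps with the same record differ by at most $C(\log n)^{(3d+1)/2}/n$ on the grid, and hence, being 1-Lipschitz, everywhere.

Keep one map for each record that occurs, and take $n=\lfloor cN/\log N\rfloor$. For the bounded range of $N$ in which this gives $n<2$, the zero map alone suffices if $C_0$ is large. ∎

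### A.2 Proof of Theorem 1 (i)

We first treat $s\le d$, so that $\sigma=s<k$.

**The loss profile.** Fix a smooth $\psi:\mathbb R^k\to[0,1]$ that equals $1$ on $[0,1]^k$ and is supported in $(-\frac12,\frac32)^k$. For $j\ge1$ and $v\in\{0,\dots,2^j-1\}^k$, let $\xi_{j,v}$ be independent and uniform on $[-1,1]^K$. Put $a_j=c_0j^{-2}2^{-js}$ and
$$g(x)=\tfrac14\mathbf 1+\tfrac12(x,0)+\sum_{j\ge1}a_j\sum_v\xi_{j,v}\,\psi(2^jx-v),$$
where $(x,0)\in\mathbb R^K$.

The bumps of one level have bounded overlap. Hence the $j$-th level has $C^s$ norm and Lipschitz constant at most $Ca_j2^{js}=Cc_0j^{-2}$. For a small constant $c_0$, every realization therefore lies in $\mathcal G^s_K$ and satisfies
$$|g(x)-g(x')|\ge\tfrac14|x-x'|. \tag{6}$$
The preimage of a ball of radius $r$ thus has diameter at most $8r$. By Fubini's theorem, every probability measure $\nu$ on $\mathbb R^K$ satisfies
$$\int_X\nu\big(B(g(x),r)\big)\,dx\le(8r)^k. \tag{7}$$

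Let $\nu_{M,H}$ be the image of Lebesgue measure on $[0,1]^d$ under $MH$, and let $\eta_j=\eta(2^{jk})$. The next lemma says that, between the scales $M\eta_j$ and $a_j$, this measure cannot concentrate near $g$ much more than $K$-dimensional volume does. We use the convention $0/0=0$.

**Lemma 3.** *There are a realization of $g$ and a constant $C_1$ with the following property. For all $j\ge1$, $M\in\{1,2,4,\dots\}$, $H\in\mathcal H$ and $M\eta_j\le r\le a_j$, the measure $\nu=\nu_{M,H}$ satisfies*
$$\int_X\log(1+R(x))\,dx\le C_1,\qquad\text{where }R(x)=\Big(\frac{a_j}r\Big)^K\frac{\nu(B(g(x),r))}{\nu(B(g(x),7a_j))}.$$

*Proof.* We first reduce to finitely many cases for each $j$. Choose $H'\in\mathcal N(2^{jk})$ within $\eta_j$ of $H$, and let $\nu'=\nu_{M,H'}$. Let $r'$ be the integer power of two in $[2r,4r)$. Since $|MH-MH'|\le r\le a_j$, every $z$ satisfies
$$\nu(B(z,r))\le\nu'(B(z,r')),\qquad \nu'(B(z,6a_j))\le\nu(B(z,7a_j)).$$
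Hence $R\le4^KR'$, where
$$R'(x)=\Big(\frac{a_j}{r'}\Big)^K\frac{\nu'(B(g(x),r'))}{\nu'(B(g(x),6a_j))}.$$
Because $\eta_j\ge2^{-jk}$ and $a_j\le1$, each of $M$ and $r'$ has at most $Cj$ possible values. There are thus at most $Cj^2\exp(2^{jk})$ triples $(M,r',H')$.

Fix one triple. Let $Q_v=2^{-j}(v+[0,1]^k)$, and let $Y_v$ be the average of $1+R'$ over $Q_v$. Split the indices $v$ into $2^k$ classes by the parities of their coordinates. Each class has $n_j=2^{(j-1)k}$ members. Fix a class $\mathcal V$, and condition on all coefficients except the $\xi_{j,v}$ with $v\in\mathcal V$.

For $v\in\mathcal V$, the other bumps of the class vanish on $Q_v$. So for $x\in Q_v$,
$$g(x)=g^\circ(x)+a_j\xi_{j,v},$$
where $g^\circ$ is determined by the conditioning. In particular, the $Y_v$ with $v\in\mathcal V$ are conditionally independent.

The denominator of $R'(x)$ is at least $\nu'(B(g^\circ(x),5a_j))$. A fixed point $z$ lies in $B(g(x),r')$ with conditional probability at most $(r'/a_j)^K$. Since $r'\le4a_j$, it can do so only if $z\in B(g^\circ(x),5a_j)$. Integrating against $\nu'$ shows that the conditional mean of $R'(x)$ is at most $1$. Thus each $Y_v$ has conditional mean at most $2$, and Markov's inequality for their product gives
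$$\mathbb P\Big(\sum_{v\in\mathcal V}\log Y_v>An_j\Big)\le(2e^{-A})^{n_j}.$$

The union of these events over all levels, triples and classes has probability at most
$$\sum_{j\ge1}Cj^2\exp(2^kn_j)\,(2e^{-A})^{n_j},$$
which is less than $1$ for a large constant $A$. Choose a realization outside the union. By Jensen's inequality,
$$\int_X\log(1+R')\le2^{-jk}\sum_v\log Y_v\le A.$$
The lemma follows with $C_1=A+K\log4$. ∎

Fix this realization for the rest of the proof.

**Mass at the finest scale.** Suppose that the closed set
$$X_F=\{x\in X:\operatorname{dist}(g(x),F([0,1]^d))\le\varepsilon\}$$
has measure at least $1/2$. It suffices to prove $V[F]\ge\varepsilon^{-\theta}\Lambda^{-C}$ under this assumption, and we may assume $V[F]\le\varepsilon^{-\theta}$. Let $M$ be the least member of $\{1,2,4,\dots\}$ exceeding $d\|F\|$. By (2), $M\le C(1+V[F])$.

The range of $F$ is bounded, so $F(G)$ is $\varepsilon$-dense in it for some grid $G$. By Lemma 1, $F(G)$ lies in the range of $MH$ for some $H\in\mathcal H$. Put $\nu=\nu_{M,H}$. For $x\in X_F$, there is a $t$ with $|g(x)-MH(t)|\le2\varepsilon$. All points of the cube within $\varepsilon/M$ of $t$ are then mapped into $B(g(x),3\varepsilon)$. Thus
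$$\nu(B(g(x),3\varepsilon))\ge(\varepsilon/M)^d\qquad(x\in X_F). \tag{8}$$

**A short chain of scales.** For $3\varepsilon\le r\le1$, let $j(r)$ be the least $j\ge1$ with $M\eta_j\le r$. Since $\log M\le C\Lambda$, we have $j(r)\le C\Lambda$. Minimality gives $r\le M\Lambda^C2^{-kj(r)}$, and this is also true when $j(r)=1$. Hence there is a constant $C_2$ such that
$$a_{j(r)}\ge\Big(\frac r{M\Lambda^{C_2}}\Big)^{s/k}=\delta\Big(\frac r\delta\Big)^{s/k},\qquad\text{where }\delta=(M\Lambda^{C_2})^{-s/(k-s)}\le1. \tag{9}$$
In particular, $a_{j(r)}\ge r$ whenever $r\le\delta$, so Lemma 3 applies to the pair $(j(r),r)$.

Set $r_0=3\varepsilon$. As long as $r_i<\delta$, set $r_{i+1}=7a_{j(r_i)}$. The radii increase, and (9) gives
$$\log(\delta/r_{i+1})\le\tfrac sk\log(\delta/r_i)-\log7.$$
Since $s<k$, the process stops at an index $0\le J\le C\log\Lambda$ with $r_J\ge\delta$.

Let $R_i$ be the ratio in Lemma 3 for $(j(r_i),r_i)$. For $x\in X_F$, all the masses involved are positive by (8), and the product telescopes:
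$$\prod_{i<J}R_i(x)=7^{-KJ}\Big(\frac{r_J}{r_0}\Big)^K\frac{\nu(B(g(x),r_0))}{\nu(B(g(x),r_J))}. \tag{10}$$

**Conclusion.** By Lemma 3, (7) and Markov's inequality, each of the inequalities
$$\sum_{i<J}\log(1+R_i(x))\le8C_1J,\qquad\nu(B(g(x),r_J))\le8(8r_J)^k$$
fails on a set of measure at most $1/8$. Some $x\in X_F$ therefore satisfies both. Combining them with (8) and (10), and using $r_J\ge\delta$ and $k\le K$, we get
$$(\varepsilon/M)^d\le C^{J+1}\varepsilon^Kr_J^{\,k-K}\le\Lambda^C\varepsilon^K\delta^{k-K}.$$
Substituting the value of $\delta$ yields
$$M^{\,d+s(K-k)/(k-s)}\ge\varepsilon^{-(K-d)}\Lambda^{-C}.$$
That is, $M\ge\varepsilon^{-\theta}\Lambda^{-C}$. Since $M\le C(1+V[F])$, this proves the claim for $s\le d$.

If $s>d$, then $\sigma=d<k$ and $\theta=k/d-1$. Take $g(x)=(x,0)$, which lies in $\mathcal G^s_K$ and satisfies (6) and (7). The proof of (8) is unchanged. Integrating (8) over $X_F$ gives $\frac12(\varepsilon/M)^d\le(24\varepsilon)^k$, so $M\ge c\varepsilon^{-\theta}$. ∎

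### A.3 Proof of Theorem 1 (ii)

Let $\beta_l(u)$ be the $l$-th binary digit of $u\in[0,1]$. We use terminating expansions for dyadic $u<1$ and put $\beta_l(1)=1$. Then $V[\beta_l]\le2^l$.

List the digits of $x\in X$ by significance: the first digits of $x_1,\dots,x_k$, then the second digits, and so on. List the digits of $t\in[0,1]^d$ in the same way. We say that $t$ *encodes $x$ to depth $n_0$* if the first $dn_0$ entries of the two lists agree. This prescribes exactly the first $n_0$ digits of each $t_j$. If $d=k$, then $x$ encodes itself.

**Lemma 4.** *Let $g\in\mathcal G^s_K$, $\sigma=\min\{s,d\}<k$, $0<\delta<1/2$ and $n_0=\lceil\frac kd\log_2(1/\delta)\rceil$. There is a map $P:[0,1]^d\to\mathbb R^K$, depending only on the first $n_0$ digits of each coordinate, such that*
$$V[P]\le C\delta^{1-k/\sigma}\log^{d-1}(1/\delta),\qquad|g(x)-P(t)|\le C\delta\log^{d-1}(1/\delta)$$
*whenever $t$ encodes $x$ to depth $n_0$.*

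*Proof.* Under the correspondence of the two lists, the $l$-th digit of $t_j$ is a digit of some coordinate of $x$. Let $w_{j,l}\in\mathbb R^k$ be the vector that this digit contributes to $x$ when it equals one. Then $|w_{j,l}|\le C2^{-ld/k}$. For $\mathbf l\in\{0,\dots,n_0\}^d$, put
$$x_{\mathbf l}(t)=\sum_{j=1}^d\sum_{l=1}^{l_j}\beta_l(t_j)w_{j,l}\in X,\qquad|\mathbf l|_1=l_1+\dots+l_d.$$
Define $\Delta_{\mathbf l}(t)$ by applying to $\mathbf l\mapsto g(x_{\mathbf l}(t))$ a backward difference in each index $j$ with $l_j\ge1$. By telescoping,
$$\sum_{\mathbf l}\Delta_{\mathbf l}(t)=g\big(x_{(n_0,\dots,n_0)}(t)\big).$$
If $t$ encodes $x$, then $|x-x_{(n_0,\dots,n_0)}(t)|\le2\delta$, so this sum is within $C\delta$ of $g(x)$.

The quantity $\Delta_{\mathbf l}(t)$ is an iterated difference of $g$ with steps $\beta_{l_j}(t_j)w_{j,l_j}$, over a parallelepiped contained in $X$. Write $\sigma=r+\alpha$ with $r$ an integer and $0<\alpha\le1$, so that $r+1\le d$. Relabel so that $l_1\ge\dots\ge l_d$. We integrate derivatives along the first $r$ steps, use Hölder continuity along the next, and use the triangle inequality along the others. Steps with $l_j=0$ are absent and contribute a factor one. Since the $C^\sigma$ norm of $g$ is at most $C$, this gives
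$$\sup_t|\Delta_{\mathbf l}(t)|\le C2^{-\frac dk(l_1+\dots+l_r+\alpha l_{r+1})}\le C2^{-\sigma|\mathbf l|_1/k}.$$
The second inequality holds because the $l_j$ are in decreasing order.

The map $\Delta_{\mathbf l}$ is constant on each of $2^{|\mathbf l|_1}$ boxes, and the indicator of a box has norm at most $2^d$. Hence
$$V[\Delta_{\mathbf l}]\le C2^{(1-\sigma/k)|\mathbf l|_1}.$$
Let $N=\lceil\frac k\sigma\log_2(1/\delta)\rceil$ and $P=\sum_{|\mathbf l|_1\le N}\Delta_{\mathbf l}$. At most $(q+1)^{d-1}$ indices have $|\mathbf l|_1=q$. Summing the variation bounds over $q\le N$ and the uniform bounds over $q>N$ proves the lemma. ∎

*Proof of Theorem 1 (ii).* Put $\delta=\varepsilon^{\theta\sigma/(k-\sigma)}$. From (4) and $\sigma\le d$,
$$\varepsilon\le\delta,\qquad\delta^{1-k/\sigma}=\varepsilon^{-\theta},\qquad\varepsilon\big(\delta^{-k}(\delta/\varepsilon)^K\big)^{1/d}=\varepsilon^{-\theta}. \tag{11}$$
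Take $n_0$ and $P$ from Lemma 4, and let $\kappa=C\delta\Lambda^{d-1}\ge\varepsilon$ bound its error. Choose the first $n_0$ digits of the coordinates of $\phi(x)$ so that $\phi(x)$ encodes $x$. This already determines $P(\phi(x))$.

Let $b=\lceil\log_2(4\kappa/\varepsilon)\rceil$. The quantized residuals
$$z_y(x)=\big\lfloor\big(g_y(x)-P_y(\phi(x))+\kappa\big)/\varepsilon\big\rfloor$$
lie in $\{0,\dots,2^b-1\}$. Give the bit of weight $2^l$ in $z_y$ the number $i=lK+y-1$, so that $0\le i<Kb$. With $n=n_0+\lceil Kb/d\rceil$, store bit $i$ as digit $n-\lfloor i/d\rfloor$ of coordinate $1+(i\bmod d)$ of $\phi(x)$. These positions are distinct and deeper than $n_0$. Set all remaining digits to zero. This defines a measurable $\phi$ with values in $2^{-n}\mathbb Z^d\cap[0,1)^d$, where $n\le C\Lambda$.

The head reads the residuals back:
$$F_y(t)=P_y(t)-\kappa+\varepsilon\sum_{l=0}^{b-1}2^l\,\beta_{n-\lfloor i/d\rfloor}\big(t_{1+(i\bmod d)}\big),\qquad i=lK+y-1.$$
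Then $|g-F\circ\phi|\le\varepsilon$. Since $d<K$,
$$V[F]\le V[P]+\varepsilon2^n\sum_{i\ge0}2^{\lfloor i/K\rfloor-\lfloor i/d\rfloor}\le V[P]+C\varepsilon2^n. \tag{12}$$
Finally, $2^{dn}\le C\delta^{-k}(\kappa/\varepsilon)^K$. By (11), both terms in (12) are at most $\varepsilon^{-\theta}\Lambda^C$. ∎

### A.4 Proof of Proposition 1

Keep $\delta$ as in (11), with $\sigma=1$. Let $q$ be the power of two in $[1/\delta,2/\delta)$. Divide $X$ into $q^k$ equal cubes, numbered from zero so that consecutive cubes are adjacent. Store the number of the cube containing $x$ in the first $n_1=k\log_2q$ digits of $t_1$. Let $P(t_1)$ be the value of $g$ at the center of that cube. The error is at most $\kappa=\delta$, and $V[P]\le Cq^{k-1}\le C\varepsilon^{-\theta}$.

Define $b$ and the residual bits as in Section A.3, and put $n=\max\{n_1,\lceil(n_1+Kb)/d\rceil\}$. At least $Kb$ positions are unused among the first $n$ digits of the $d$ coordinates. Number them from zero, starting with the deepest, and store bit $i$ in position $i$. Its depth is at most $n-\lfloor i/d\rfloor$, so (12) still holds. The resulting head is a sum of univariate functions. By (11),
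$$\varepsilon2^{n_1}\le C\delta^{1-k}=C\varepsilon^{-\theta},\qquad\varepsilon2^{(n_1+Kb)/d}\le C\varepsilon^{-\theta}.$$
Hence $V[F]\le C\varepsilon^{-\theta}$. ∎

### A.5 Proof of Theorem 2

Part (ii) is Lemma 4 with $d=k$, $K=1$, $t=x$ and $\delta=\varepsilon\Lambda^{-k}$. For part (i), we use Lemmas 1 and 2 with $d=k$ and $K=1$.

**Islands.** Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. For an open Euclidean ball $O$ with center $z$ and radius $r$, put $\psi_O(x)=\psi(\|x-z\|_2/r)$. Let $\frac12O$ be the concentric ball of half the radius.

An *island* with radius $r$ and *code* $A\subset\{1,\dots,q\}$ consists of the following balls:

- one level-1 ball $O_0$ of radius $r$;
- for each $n\in A$, a level-2 ball $O_n$ of radius $r/(10q)$, with closure in $\frac12O_0$;
- for each $n\in A$, exactly $n$ level-3 balls of radius $r/(10q)^2$, with closures in $\frac12O_n$.

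Balls of the same level have disjoint closures, which is achieved by placing them in a row. The *island function* of amplitude $a$ is $a\sum_O\psi_O$, where the sum runs over all these balls.

For a continuous $u:[0,1]^k\to\mathbb R$ and $i\in\{1,2,3\}$, an *$i$-component at amplitude $a$* is a connected component of $\{u>(i-\frac23)a\}$ that contains a point where $u>(i-\frac13)a$. The code of a 1-component $U$ is the set of all $n$ such that some 2-component in $U$ contains exactly $n$ 3-components. Let $\mathcal L(u,a)$ be the set of codes of the 1-components of $u$.

**Lemma 5.** *Suppose that $\overline{O_0}$ lies in the interior of $X$ and that $g$ agrees on $\overline{O_0}$ with an island function of amplitude $a$ and code $A$. Let $\mathcal T:X\to[0,1]^k$ be a continuous injection, and let $u$ be continuous. If $|u\circ\mathcal T-g|<a/6$ on $\overline{O_0}$, then $A\in\mathcal L(u,a)$.*

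*Proof.* For a level-$i$ ball $O$, let $O^*=\{\psi_O\ge\frac12\}$. This is a closed ball with $\frac12O\subset O^*\subset O$. By construction:

(a) $g=(i-1)a$ on $\partial O$;

(b) $g\ge(i-\frac12)a$ on $O^*$, and $g\ge ia$ at its center;

(c) $g<(i-\frac12)a$ at every point of $O_0$ outside the sets $O^*$ of level $i$.

By invariance of domain, $\mathcal T(O)$ is open. Its boundary lies in $\mathcal T(\partial O)$, where $u<(i-\frac56)a$ by (a). Hence every connected subset of $\{u>(i-\frac23)a\}$ that meets $\mathcal T(O)$ is contained in $\mathcal T(O)$. By (b), the connected set $\mathcal T(O^*)$ thus lies in an $i$-component $U_O\subset\mathcal T(O)$. By injectivity, distinct balls of the same level give disjoint components.

Conversely, an $i$-component contained in $\mathcal T(O_0)$ contains a point $\mathcal T(x)$ with $x\in O_0$ and $g(x)>(i-\frac12)a$. By (c), that component is one of the $U_O$.

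Finally, suppose that a level-$(i+1)$ ball $O'$ lies in a level-$i$ ball $O$. Then $U_{O'}$ is a connected subset of $\{u>(i-\frac23)a\}$ that meets $\mathcal T(O^*)$, so $U_{O'}\subset U_O$. The components in $U_{O_0}$ are therefore nested exactly as the balls are, and the code of $U_{O_0}$ is $A$. ∎

**The loss.** For every $j\ge j_0$, with $j_0$ a large constant, the slab $(\frac1{j+1},\frac1j)\times(0,1)^{k-1}$ contains $N_j=\lfloor c\,2^{jk}/j^2\rfloor$ disjoint closed balls of radius $2^{-j}$. Put
$$q_j=(k^2+1)j,\qquad a_j=\frac{c_0}{j^2}\Big(\frac{2^{-j}}{(10q_j)^2}\Big)^s,\qquad M_j=\frac{a_j}{12\,\eta(N_j)}.$$
On each of these balls, place an island function of amplitude $a_j$ with a code in $\{1,\dots,q_j\}$. Let $g$ be the sum over all $j\ge j_0$. Stage $j$ has $C^s$ norm at most $Cc_0j^{-2}$. Hence, for small $c_0$, we have $g\in\mathcal G^s_1$ whatever the codes are.

We now choose the codes. For $H\in\mathcal H$, the function $M_jH$ is $M_j$-Lipschitz. Each of its 1-components at amplitude $a_j$ therefore contains all points of the cube within distance $a_j/(3M_j)=4\eta(N_j)$ of some point. Comparing volumes, and taking $j_0$ large,
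$$\#\mathcal L(M_jH,a_j)\le(4\eta(N_j))^{-k}\le C2^{jk^2}<2^{q_j}/e.$$
Thus $N_j$ independent uniform codes all belong to this list with probability less than $e^{-N_j}$. Since $\mathcal N(N_j)$ has at most $e^{N_j}$ members, we can choose the codes so that
$$\text{for every }H\in\mathcal N(N_j),\text{ some code of stage }j\text{ is not in }\mathcal L(M_jH,a_j). \tag{13}$$

**The lower bound.** Suppose that $\sup_X|g-f\circ\mathcal T|\le\varepsilon$ for a continuous injection $\mathcal T$. Let $j$ be the largest index with $a_j\ge30\varepsilon$. Then $j\le C\Lambda$ and $a_j\le C\varepsilon$. It follows that $2^{j}\ge\varepsilon^{-1/s}\Lambda^{-C}$ and
$$M_j\ge\varepsilon^{1-k/s}\Lambda^{-C}.$$
By (2), it suffices to prove $k\|f\|\ge M_j$. Suppose otherwise.

Let $X_j$ be the union of the closed level-1 balls of stage $j$. The compact set $\mathcal T(X_j)$ lies in the open set $\mathcal T(\operatorname{int}X)$, and $g\circ\mathcal T^{-1}$ is uniformly continuous on $\mathcal T(X)$. Choose a grid $G$ so fine that every closed cell meeting $\mathcal T(X_j)$ lies in $\mathcal T(X)$, and $g\circ\mathcal T^{-1}$ oscillates by at most $\varepsilon$ on that cell. The values of $f_G$ on a cell are convex combinations of the values of $f$ at its vertices. Hence $|f_G\circ\mathcal T-g|\le2\varepsilon$ on $X_j$.

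By Lemma 1, $f_G=M_jH\circ\tau$ with $H\in\mathcal H$. Choose $H'\in\mathcal N(N_j)$ within $\eta(N_j)$ of $H$. On $X_j$,
$$|M_jH'\circ(\tau\circ\mathcal T)-g|\le2\varepsilon+\frac{a_j}{12}<\frac{a_j}6.$$
The map $\tau\circ\mathcal T$ is a continuous injection. By Lemma 5, every code of stage $j$ lies in $\mathcal L(M_jH',a_j)$. This contradicts (13). ∎

### A.6 Proof of Theorem 3

In the invertible setting, put $\theta=k/s-1$, so that $\rho=1/(1+\theta)$ in both settings.

In the shared setting, a head $f$ on $[0,1]^{d+1}$ gives the map $F=(f(\cdot,y/K))_{y\le K}$, with $V[F]\le KV[f]$. Conversely, $F$ gives the head
$$f(t,u)=\sum_yF_y(t)\,\mathbb 1\{y-1<Ku\le y\},$$
with $V[f]\le2\|F\|$. In view of (2), Theorem 1 therefore applies to admissible pairs, up to constants.

**Lower bound in (i).** Put $\varepsilon=m^{-\rho}/16$. If the approximation error in (3) exceeds $\varepsilon$, we are done. Otherwise, Theorems 1 and 2 give $V[f]\ge m^{\rho\theta}(\log m)^{-C}$.

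We claim that every atom of $\mathcal T_*\mu$ has mass at most $1/(2m)$. In the invertible setting there are no atoms. In the shared setting, (6) shows that each fiber of $\phi$ has diameter at most $8\varepsilon$. Since $\rho\ge1/k$, its measure is at most $(8\varepsilon)^k\le1/(2m)$.

At the image of a data point, the empirical measure thus exceeds $\mathcal T_*\mu$ by at least $1/(2m)$. In dimension $d'$, the indicator of a point is a signed sum of $2^{d'}$ indicators of anchored boxes with open or closed sides. Each such box is empty or an increasing union of closed anchored boxes. Hence $D^*\ge c/m$, and
$$\mathcal C\ge m^{\rho\theta-1}(\log m)^{-C}=m^{-\rho}(\log m)^{-C}.$$

**Upper bound in (i).** Take the pair constructed in Section A.3 or A.5 for $\varepsilon=m^{-\rho}$. It suffices to find a dataset with $D^*\le(\log m)^C/m$. In the invertible setting, $\mathcal T$ is the identity and Fact 1 applies.

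In the shared setting, $\mathcal T$ takes values in a product set with at most $m^C$ values per coordinate. Apply Fact 2 to the fractional parts of the numbers $m\,\mathcal T_*\mu(\{t\})$, and add back the integer parts. This gives a multiset of atoms of $\mathcal T_*\mu$ whose count in every anchored box differs from $m$ times the mass of the box by at most $(\log m)^C$. This includes the whole cube, so adding or deleting at most $(\log m)^C$ atoms makes the size exactly $m$. Preimages of these atoms form the required dataset.

**Lower bounds in (ii).** There is an anchored box whose $\mathcal T_*\mu$-measure lies in $[c,1-c]$. In the shared setting, take the box corresponding to the event $y=1$, which has measure $1/K$.

In the invertible setting, some marginal distribution function of $\mathcal T_*\mu$ takes a value in $[\frac1{4k},1-\frac1{4k}]$. Otherwise, every marginal would have an atom of mass at least $1-\frac1{2k}$. Then $\mathcal T_*\mu$ would have an atom of mass at least $\frac12$, contrary to injectivity.

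The count in this box is binomial. By the Berry–Esseen theorem, $D^*\ge c/\sqrt m$ with probability at least $1/2$. In the shared setting, the event depends only on the labels, so it serves all pairs simultaneously. For each pair, either the approximation error exceeds $m^{-\rho/2}$, or $V[f]\ge m^{\rho\theta/2}(\log m)^{-C}$. In both cases, $\mathcal C\ge m^{-\rho/2}(\log m)^{-C}$ on this event.

**Upper bound in (ii).** Take the constructed pair for $\varepsilon=m^{-\rho/2}$. By Fact 3,
$$\mathbb E\,\mathcal C\le m^{(\rho\theta-1)/2}(\log m)^C+2m^{-\rho/2}\le m^{-\rho/2}(\log m)^C.\qquad∎$$
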